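# How Many Positives Do Maximum Excluding Ellipsoids Miss? Sharp Worst-Case Exponents for Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm $ME^2$ of Metzler et al. surrounds each of $p$ positive examples with an ellipsoid that excludes the negative ones. We determine the worst-case fraction of positives that it misses when the dimension $d$ is fixed, the positives are uniform in a convex body of bounded aspect ratio, the negatives fill the outside, and the metric regularization is small. Our contribution has two parts. 1) With the nearest-center decision rule of $ME^2$, this fraction has order $p^{-1/d}$, and no choice of excluding ellipsoids does better. 2) With the union of the ellipsoids, for $d\ge4$ and up to logarithmic factors, it becomes $p^{-6/(3d-1)}$. Balls give $p^{-2/d}$, ellipsoids of maximum volume give $p^{-2/(d+1)}$, and the best possible excluding ellipsoids, which we construct, give $p^{-2/(d-1)}$.

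**Keywords**: Imbalanced data, metric learning, approximation of convex bodies, lower bounds.

## 1 Introduction

In fraud or anomaly detection, negative examples are plentiful and positive ones are rare. A classifier is then useful only if it raises few false alarms and also retrieves most of the positives.

Metzler et al. [MBB+18a, MBB+18b] address this problem by learning one Mahalanobis ellipsoid around each positive example. Their theory concerns the first requirement, since it bounds the loss suffered on unseen negatives. For the second, they argue from pictures and experiments that learned ellipsoids capture more positives than balls. They end with two questions. Would a combination of ellipsoids improve on their rule, which consults only the nearest center? And how does the learned metric affect the error of the classifier?

In this paper, we answer both questions in a noiseless model. The positive class is a convex body of bounded aspect ratio in fixed dimension, and the negatives are numerous enough to keep every ellipsoid inside it. The only error is then the *miss rate*, that is, one minus the expected recall.

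We first show that the nearest-center rule has miss rate $\Omega(p^{-1/d})$ on every such body, whatever the ellipsoids. We then study the union of the ellipsoids. For $d\ge4$, its worst-case miss rate is $p^{-\gamma}$ up to logarithmic factors, where $\gamma$ takes the values

$$\underbrace{\frac{2}{d+1}}_{\text{maximum volume}}<\underbrace{\frac2d}_{\text{balls}}<\underbrace{\frac{2}{d-1/3}}_{ME^2}<\underbrace{\frac2{d-1}}_{\text{best possible}}.$$

Metric learning therefore improves on balls, while making each ellipsoid as large as possible does harm. If the curvature of the boundary is bounded by a large enough constant, the comparison is reversed for every $d\geq 2$: the exponent of $ME^2$ is unchanged, and balls become optimal.

Section 2 recalls $ME^2$ and earlier work. Section 3 sets up the model. Sections 4 and 5 prove the upper and the lower bounds, and Section 6 concludes.

## 2 Maximum Excluding Ellipsoids

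$ME^2$ is derived from Support Vector Data Description [TD04]. Given a positive example $c$ and negatives $x_1,\dots,x_n$, it solves

$$\min_{M,\ 0\le R\le B}\ \frac1n\sum_{i=1}^n\big[R-M[x_i-c]\big]_++\mu(B-R)^2+\lambda\|M-I\|_F^2,\tag{1}$$

where $M[v]=v^TMv$, and returns $\{x:M[x-c]<R\}$. Its analysis in [MBB+18a] relies on uniform stability [BE02]. Stability bounds have since been sharpened [NCN26], but applied to (1) they still concern only the loss on negatives.

Unions of balls centered on one class and excluding the other appear in class cover classifiers [PMDS03]. That large inner balls follow a smooth boundary to second order is a basic fact of surface reconstruction [ACK01].

The closest rates come from convex geometry. Bárány and Larman [BL88] showed, using Macbeath regions $K\cap(2c-K)$, that the convex hull of $p$ random points of $K$ misses a fraction of order $p^{-2/(d+1)}$ in the worst case. Our upper bound for ellipsoids of maximum volume is a version of theirs. The exponent $2/(d-1)$ is that of optimal polytopes [Dud74] and of ellipsoid covers with carefully placed centers [AM18].

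In our problem the centers are random and the shapes are dictated by (1). We know of no earlier recall rate for $ME^2$. Its exponent is governed by centers that lie much deeper than the test point, far outside its Macbeath region.

## 3 Problem Formulation

Fix $d\ge2$, $B\ge2$ and $0<r\le1/2$, and put $m=d-1$ and $b=1/B$. The experiments of [MBB+18a] use $B=4$. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d,B,r$, and $p$ exceeds such a constant.

Write $\mathbb B(c,\rho)$ for a closed ball. Let $\mathcal K_r$ be the class of convex bodies with $\mathbb B(0,r)\subset K\subset\mathbb B(0,1)$. Let $\mathcal S_r\subset\mathcal K_r$ consist of the *rounded* bodies, those that are unions of balls of radius $r$. The *depth* of $x\in K$ is $D(x)=\operatorname{dist}(x,\partial K)$.

The centers $c_1,\dots,c_p$ are independent and uniform in $K$. A positive definite matrix $A$ is *admissible* at $c$ if the ellipsoid $\{x:A[x-c]<1\}$ lies in $K$. Its eigenvalues then satisfy $a_1\ge\dots\ge a_d\ge1$. We compare four ways of choosing an admissible ellipsoid $E_c$.

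- **Ball**: the ball of radius $D(c)$.
- **$ME^2$**: the minimizer of $\|A-bI\|_F$.
- **Vol**: the ellipsoid of maximum volume.
- **Anch** (anchored): the ellipsoid of maximum volume among those containing the open ball of center $c$ and radius $[D(c)-\tau]_+$. Each center draws its own $\tau$ uniformly from $\{2^{-k}:0\le k\le\lceil2\log_2p\rceil\}$.

The *nearest-center rule* labels $x$ positive if $x\in E_{c_i}$ for the center $c_i$ closest to $x$ in Euclidean distance. The rule of [MBB+18a] adds a second condition, which can only increase the miss rate. The *union rule* labels $x$ positive if $x\in\bigcup_iE_{c_i}$. The miss rate is the expected fraction of the volume of $K$ labeled negative.

The next result, proved in Appendix A, transfers our rates to the solution of (1). We have not tried to optimize the exponent $80d$.

**Proposition 1** *Let $K\in\mathcal K_r$, and draw $n\ge p^{80d}$ negatives uniformly from $\mathbb B(0,2)\setminus K$. Fix $\mu>0$ and let $0<\lambda\le n^{-2}$. Under either rule, the ellipsoids returned by (1) have expected false positive rate $O(p^{-3})$, and their miss rate is within $O(p^{-3})$ of that of the shape $ME^2$ above. These constants may also depend on $\mu$.*

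We will use the following optimality conditions. Let $\varphi(a)=a^2(a-b)$. On $[1,\infty)$ this function is convex, increasing and at least $a^3/2$.

**Lemma 1** *Let $A$ be the matrix chosen at $c$, and let $A'$ be admissible at $c$, with eigenvalues $a_j'$. For $ME^2$,*

$$\sum_j(a_j-b)^2\le\sum_j(a_j'-b)^2,\tag{2}$$

$$\operatorname{tr}\big(\varphi(A)A'^{-1}\big)\le\sum_ja_j(a_j-b).\tag{3}$$

*For Vol, $A\preceq dA'$. The same holds for Anch if $A'$ also satisfies the anchoring constraint. For all four shapes, $a_1\lesssim D(c)^{-2}$.*

**Proof 1** Inequality (2) is the definition. Let $H_K$ be the support function of $K$. Admissibility means $A^{-1}[u]\le(H_K(u)-\langle c,u\rangle)^2$ for all $u$, which is a convex condition on $A^{-1}$. So is the anchoring constraint.

Differentiate the objective along $(1-t)A^{-1}+tA'^{-1}$ at $t=0$. For $ME^2$ this gives (3). For the volume it gives, as in John's theorem, $\operatorname{tr}(AA'^{-1})\le d$, hence $A\preceq dA'$. The last claim follows by taking $A'=D(c)^{-2}I$. □

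## 4 Recall Guarantees

We bound from below the volume of the set of centers whose ellipsoid contains a given point. This requires a description of $K$ near its boundary.

### 4.1 Inner Paraboloids

Schütt and Werner [SW90] proved that most boundary points of a convex body are touched by a large inner ball. Near an edge, a ball ignores the flat directions, so we need an anisotropic statement. Let $\sigma$ be the surface measure and let $\delta_0=p^{-2}$.

**Lemma 2** *For $K\in\mathcal K_r$ there is a continuous $\Lambda:\partial K\to[1,\infty)$ with $\int\Lambda\,d\sigma\lesssim(\ln p)^d$ and the following property. Suppose that $y\in\partial K$ has a unique inner unit normal $e$. There are an orthonormal basis $w_1,\dots,w_m$ of $e^\perp$ and numbers $\kappa_1\ge\dots\ge\kappa_m\ge1$ with $\prod_j\kappa_j\le\Lambda(y)$ such that, for all $z\perp e$ and with $Q(z)=\sum_j\kappa_j\langle z,w_j\rangle^2$,*

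$$y+z+se\in K\quad\text{whenever}\quad Q(z)+\delta_0\le s\le1/\kappa_1,\tag{4}$$

$$\operatorname{dist}(y+z,K)\le Q(z)+\delta_0.\tag{5}$$

*If $K\in\mathcal S_r$, one may take $\kappa_j=1/r$ and $\Lambda=r^{-m}$.*

The proof is given in Appendix B.

### 4.2 Upper Bounds

Fix $x\in K$ of depth $D>0$ and a nearest boundary point $y$. Since $\mathbb B(x,D)\subset K$, the normal at $y$ is unique and $x=y+De$. With the notation of Lemma 2, set $k_j=\kappa_jD$. Let $v(x)$ be the volume of $\{c:x\in E_c\}$.

**Proposition 2** *There is a constant $C_0$ such that, if $D\ge C_0\delta_0$,*

$$\frac{v(x)}{D^d}\gtrsim\begin{cases}\max\big(1,k_1^{-(d+1)/2}\big)&\text{for Ball},\\ \prod_jk_j^{-1/2}&\text{for Vol},\\ k_1^{-(d+1)/3}\prod_jk_j^{-1/6}&\text{for }ME^2,\\ k_1^{-1}\prod_jk_j^{-1/2}&\text{for Anch, for at least one allowed }\tau.\end{cases}$$

**Proof 2** *Step 1: centers close to $x$.* Take $C_0\geq2$, and let $z=\pm\sqrt{D/(2\kappa_j)}\,w_j$. By (5), $y+z+u\in K$ for some $u$ with $\|u\|\le D$. Hence

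$$x+\tfrac13z=\tfrac13(y+z+u)+\tfrac23\big(x+\tfrac12(x-y-u)\big)\in K.$$

Put $w_0=e$, $l_0=D$ and $l_j=D\max(1,k_j^{-1/2})$ for $j\ge1$. Then $K$ contains all the points $x\pm l_jw_j/5$. It therefore contains the box centered at $x$ with half-sides $l_j/(5d)$.

For $c$ in the concentric box of half that size, the ellipsoid with semi-axes $l_j/(10d)$ is admissible, and $D(c)\gtrsim D$. Lemma 1 gives $A[w_j]\lesssim D^{-2}$ for Ball and $A[w_j]\lesssim l_j^{-2}$ for Vol. For $ME^2$, Jensen's inequality and (3) give

$$A[w_j]^3\le2\varphi(A)[w_j]\lesssim D^{-4}l_j^{-2}.$$

Thus $x\in E_c$ as soon as each $|\langle c-x,w_j\rangle|$ is below a small constant times $D$, $l_j$ or $(D^2l_j)^{1/3}$, respectively. We obtain

$$v(x)\gtrsim D^d\prod_j\max(1,k_j^{-\beta}),$$

with $\beta=0$, $1/2$ and $1/6$ respectively. This settles Vol. Since Anch with $\tau=1$ is Vol, it also settles the other three shapes when $k_1$ exceeds any fixed positive constant.

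*Step 2: deep centers.* Let $\delta=\eta D$, where $\eta\le1/(12d)$ is a constant chosen in Step 3. The constants $C,C'$ below do not depend on $\eta$. We take $C_0\ge1/\eta$, so that $\delta\ge\delta_0$. Define

| | Ball | $ME^2$ | Anch |
|---|---|---|---|
| $h_0$ | $1/(16\kappa_1)$ | $(\delta/\kappa_1^2)^{1/3}$ | $1/(16\kappa_1)$ |
| $\tilde\kappa_j$ | $\kappa_1$ | $\kappa_1^{2/3}\kappa_j^{1/3}$ | $\kappa_j$ |

By Step 1, we may assume $k_1$ so small, in terms of $\eta$, that $D\le h_0\le1/(16\kappa_1)$. Consider the centers

$$c=y+z+he,\qquad h_0\le h\le2h_0,\qquad z\perp e,\qquad|\langle z,w_j\rangle|\le\sqrt{\delta/\tilde\kappa_j}.$$

They fill a box whose volume has the claimed order. It remains to show that $x\in E_c$ for each of them.

Let $\rho=h-2d\delta\ge h/2$. Let $A'$ have eigenvalue $\rho^{-2}$ on $e$ and $8\kappa_j/h$ on $w_j$. A point $c+z'+te$ of its ellipsoid, with $z'\perp e$, satisfies

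$$|t|\le\rho\big(1-4Q(z')/h\big)\le\rho-2Q(z').$$

Since $Q(z)\le m\delta$, we get

$$1/\kappa_1\ge h+t\ge2d\delta+2Q(z')\ge Q(z+z')+\delta_0.$$

So $A'$ is admissible by (4). All its semi-axes are at least $\rho$, hence $\rho\le D(c)\le h$. Moreover, $E_c$ does not cross the supporting hyperplane at $y$. This means $A^{-1}[e]\le h^2$, that is,

$$N:=A-h^{-2}ee^T\succeq0.\tag{6}$$

We claim that

$$N[e]\le C\delta h^{-3},\qquad A[w_j]\le C\tilde\kappa_j/h\quad(1\le j\le m).\tag{7}$$

For Ball, this follows from $D(c)\ge\rho$ and $h\asymp1/\kappa_1$.

For Anch, choose $\tau\in[2d\delta,4d\delta]$. Then $E_c$ contains the concentric open ball of radius $h-6d\delta$, which gives the first bound. Also $A'$ satisfies the anchoring constraint, so $A\preceq dA'$ gives the second.

For $ME^2$, we have $\kappa_1^2h^{-2}\asymp\delta h^{-5}$, so (2) yields

$$\sum_j(a_j-b)^2\le(h^{-2}-b)^2+C\delta h^{-5}.$$

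By (6), $a_1\ge h^{-2}$. It follows that $a_1-h^{-2}\le C\delta h^{-3}$, which gives the first bound in (7), and that $\sum_{j\ge2}a_j^2\le C\delta h^{-5}$. The right side of (3) is therefore at most $h^{-2}(h^{-2}-b)+C\delta h^{-5}$. On the left side, by Jensen's inequality and (6), the direction $e$ contributes

$$\rho^2\varphi(A)[e]\ge\rho^2\varphi(h^{-2})\ge h^{-2}(h^{-2}-b)-C\delta h^{-5}.$$

The main terms cancel, which leaves

$$\sum_{j=1}^m\frac h{8\kappa_j}\varphi(A)[w_j]\le C\kappa_1^2h^{-2}.$$

Since $A[w_j]^3\le2\varphi(A)[w_j]$, the second bound in (7) follows.

*Step 3: conclusion.* We have $c-x=(h-D)e+z$. By (6) and (7),

$$A[c-x]\le(1-D/h)^2+2h^2N[e]+2A[z]\le1-\frac Dh+\frac{C'\delta}h.$$

This is less than $1$ if $\eta<1/C'$. □

We can now state the guarantees.

**Theorem 1** *Let $K\in\mathcal K_r$.*

1. *Under the nearest-center rule, all four shapes have miss rate $\lesssim p^{-1/d}$.*
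2. *Under the union rule, the miss rate is $\lesssim p^{-\gamma}(\ln p)^{d+1}$, with $\gamma=2/(d+1)$ for Vol and $\gamma=2/d$ for Ball. If $d\ge4$, the same holds with $\gamma=6/(3d-1)$ for $ME^2$ and $\gamma=2/(d-1)$ for Anch.*
3. *If $K\in\mathcal S_r$, the union rule has miss rate $\lesssim p^{-\gamma}$, with $\gamma=2/(d+1)$ for Vol, $\gamma=6/(3d-1)$ for $ME^2$ and $\gamma=2/(d-1)$ for Ball.*

**Proof 3** A point $x$ of depth $D$ is the image of its nearest boundary point $y(x)$ under the projection onto the convex set of points of depth at least $D$. This projection is $1$-Lipschitz. By the coarea formula, for every $f\ge0$,

$$\int_Kf(y(x),D(x))\,dx\le\int_{\partial K}\int_0^\infty f(y,D)\,dD\,d\sigma(y).\tag{8}$$

For item 1, the last claim of Lemma 1 shows that $x$ is labeled positive whenever its nearest center lies within a small constant times $D$. So $x$ is missed with probability at most $\exp(-\Omega(pD^d))$, and (8) gives the result.

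For item 2, we use $\kappa_1\le\prod_j\kappa_j\le\Lambda$ in Proposition 2. For Vol, Ball, $ME^2$ and Anch respectively, $v(x)$ is at least a constant times

$$D^{\frac{d+1}2}\Lambda^{-\frac12},\qquad D^{\frac d2}\Lambda^{-\frac d2},\qquad D^{\frac{3d-1}6}\Lambda^{-\frac{2d+3}6},\qquad D^{\frac{d-1}2}\Lambda^{-\frac32}.$$

Each expression is at least $(D/\Lambda)^{1/\gamma}$, the last two because $d\ge4$. The point $x$ is missed with probability at most $\exp(-\Omega(p\,v(x)))$, with $p$ replaced by $p/\ln p$ for Anch. With the same replacement, (8) bounds the miss rate by a constant times $\delta_0+p^{-\gamma}\int\Lambda\,d\sigma$. Lemma 2 concludes.

For item 3, the $\kappa_j$ are constants, so Proposition 2 gives $v(x)\gtrsim D^{1/\gamma}$. We apply (8) again. □

## 5 Lower Bounds

### 5.1 The Decision Rule and the Cube

**Proposition 3** *For every $K\in\mathcal K_r$ and any choice of sets $E_i\subset K$ symmetric about $c_i$, the nearest-center rule has miss rate $\gtrsim p^{-1/d}$.*

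**Proof 4** The gauge $g(x)=\min\{t\ge0:x\in tK\}$ is $1/r$-Lipschitz. Consider $x=(1-s)y$ with $y\in\partial K$ and $p^{-1/d}\le s\le2p^{-1/d}$. Such points form a fraction $\gtrsim p^{-1/d}$ of $K$.

Let $U=\mathbb B((1-s/4)y,\,rs/8)$, which lies in $\mathbb B(x,s)$. For $c\in U$ we have $g(c)\le1-s/8$ and $g(2c-x)\ge1+s/4$. So $U\subset K$, and no subset of $K$ symmetric about a point of $U$ contains $x$.

With probability $\gtrsim ps^d(1-Cs^d)^{p-1}\gtrsim1$, exactly one center falls in $\mathbb B(x,s)$ and it lies in $U$. Then $x$ is missed. □

On a cube, this rule loses almost a factor $d$ in the exponent.

**Proposition 4** *On $K=[-d^{-1/2},d^{-1/2}]^d$, the union rule has miss rate $\gtrsim p^{-2/d}$ for Ball and $\lesssim(\ln p)^{d-1}/p$ for $ME^2$.*

**Proof 5** Let $s=p^{-1/d}$, and let $x$ be within $s$ of two given adjacent facets. If a ball of radius $\rho>s$ in $K$ contains $x$, then $2(\rho-s)^2\le\rho^2$, so $\rho\le4s$. Hence $x$ is missed unless a center lies within $4s$ of it, and so it is missed with probability $\gtrsim1$. These points form a fraction $\gtrsim s^2$ of $K$.

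For $ME^2$, put $t_j(x)=d^{-1/2}-|x_j|$. Admissibility forces $A_{jj}\ge t_j(c)^{-2}>b$, so the optimum is the admissible matrix $\operatorname{diag}(t_j(c)^{-2})$. Thus $x\in E_c$ when $|c_j-x_j|\le t_j(x)/(2d)$ for all $j$, and $v(x)\gtrsim\prod_jt_j(x)$. Integrating $\exp(-\Omega(p\prod_jt_j))$ gives the bound. □

### 5.2 A Ball with Spikes

Our main example is a sphere with many small bumps, of the kind used in entropy lower bounds [Dud74]. Informally, at depth $h$ the objective of $ME^2$ is about $h^{-4}$ for the short axis and $h^{-2}$ for the others. Entering a bump of height $\delta$ saves about $\delta h^{-5}$ on the former and costs about $h^{-2}$ on the latter. Only centers with $h\lesssim\delta^{1/3}$ should therefore do so.

Let $\delta>0$ be small. Choose $J\asymp\delta^{-m/2}$ unit vectors $e_i$ at mutual distances at least $5\sqrt\delta$, and set

$$K_\delta=\operatorname{conv}\Big(\mathbb B(0,1-\delta)\cup\bigcup_i\mathbb B\big((1-r)e_i,r\big)\Big).$$

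This body is the Minkowski sum of a convex set and $\mathbb B(0,r)$, and it belongs to $\mathcal S_r$. Its support function is

$$H(u)=\max\Big((1-\delta)\|u\|,\ (1-r)\max_i\langle e_i,u\rangle+r\|u\|\Big).\tag{9}$$

If $x\in K_\delta$ and $\|x\|>1-\delta$, then $H(x/\|x\|)>1-\delta$. By (9), $x/\|x\|$ is then at distance less than $2\sqrt\delta$ from exactly one $e_i$, and we say that $x$ lies in *spike* $i$. Every connected subset of $K_\delta\setminus\mathbb B(0,1-\delta)$ lies in a single spike.

**Lemma 3** *An ellipsoid contained in $K_\delta$ meets at most two spikes.*

**Proof 6** Suppose that $\{x:A[x-c]<1\}$ contains points $x_1,x_2,x_3$ of three different spikes. Choose $\rho$ with $1-\delta<\rho<\min_j\|x_j\|$. A segment from $x_j$ to another of these points must enter $\mathbb B(0,1-\delta)$. When it first reaches norm $\rho$, it is still in the spike of $x_j$. We may thus assume that $\|x_j\|=\rho$ for all $j$.

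The three points now lie on a circle of the sphere of radius $\rho$. Each of the three arcs between them joins different spikes, so it leaves $K_\delta$. Hence $A[x-c]-1$ changes sign at least six times on the circle. This is impossible for a trigonometric polynomial of degree at most two. □

For $r\le\theta\le1/2$, define the *tip* $T_i=\{x\in K_\delta:\langle x,e_i\rangle>1-\theta\delta\}$. It lies in spike $i$. It contains a cap of height $\theta\delta$ of a ball of radius $r$, so its volume is $\gtrsim\delta^{(d+1)/2}$.

**Lemma 4** *Let $A$ be admissible at $c\in K_\delta$, and suppose that $h:=1-\|c\|\ge\delta$. If its ellipsoid meets a tip, then $a_1a_2\ge1/(600\,\theta h^3)$.*

**Proof 7** Let $x$ be a point of the ellipsoid in $T_i$, and write $e=e_i$. Both $x$ and $2c-x$ lie in the unit ball, so $\|x-c\|^2\le1-\|c\|^2\le2h$. Also $\|x-e\|^2\le2\delta$. Let $P=A^{-1/2}e$ and $t=\|P\|$. Then $1-\theta\delta\le\langle c,e\rangle+t\le1$, and so

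$$t\le1-\langle c,e\rangle=\tfrac12(1-\|c\|^2)+\tfrac12\|c-e\|^2\le5h.$$

Take $\xi\perp e$ with $\|\xi\|^2=\delta$. By (9),

$$H(e\pm\xi)=1-r+r\sqrt{1+\delta}\le1+r\delta/2.$$

Let $Z=A^{-1/2}\xi$, and let $\zeta$ be the norm of its component orthogonal to $P$. Averaging the support function of the ellipsoid at $e+\xi$ and $e-\xi$ gives

$$\sqrt{t^2+\zeta^2}\le\tfrac12\big(\|P+Z\|+\|P-Z\|\big)\le1+r\delta/2-\langle c,e\rangle\le t+2\theta\delta.$$

The first step is the triangle inequality, applied after reflecting $P-Z$ in the line spanned by $P$. It follows that $\zeta^2\le24\theta\delta h$.

Finally, $t^2\zeta^2/\delta$ is the determinant of the form $A^{-1}$ restricted to the plane spanned by $e$ and $\xi$. By interlacing, it is at least $1/(a_1a_2)$. Hence $1/(a_1a_2)\le25h^2\cdot24\theta h$. □

### 5.3 Results

**Theorem 2** *There is $r_0(d)>0$ such that the following holds for $d\ge2$ and $r\le r_0(d)$. For each large $p$ and each case below, some body of $\mathcal S_r$, depending on $p$, forces the union rule to have miss rate*

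1. *$\gtrsim p^{-6/(3d-1)}$ for $ME^2$;*
2. *$\gtrsim p^{-2/(d+1)}$ for Vol;*
3. *$\gtrsim p^{-2/(d-1)}$ for any $p$ ellipsoids contained in the body, even with freely chosen centers.*

**Proof 8** Let $c\in K_\delta$ with $h=1-\|c\|\ge2\delta$, and put $\rho=1-\delta$ and $h'=h-\delta$. Consider the ellipsoid at $c$ with radial semi-axis $h'$ and all other semi-axes $\sqrt{\rho h'}$. It lies in $\mathbb B(0,\rho)$, because for $|t|\le1$,

$$\big(\rho-h'(1-t)\big)^2+\rho h'(1-t^2)=\rho^2-h'(\rho-h')(1-t)^2\le\rho^2.$$

We use it as $A'$ in Lemma 1. In this paragraph, constants depend only on $d$. For Vol, we get $a_1a_2\le C_1h^{-3}$. For $ME^2$, we have $h^{-2}\le a_1\le Ch^{-2}$, and (2) gives

$$(a_2-b)^2\le h'^{-4}-h^{-4}+Ch^{-2}\le C'(\delta h^{-5}+h^{-2}).$$

So $a_1a_2\le C_1h^{-3}$ holds for $ME^2$ too, after enlarging $C_1\ge1$, provided that $h\ge\delta^{1/3}$. Take $\theta=1/(601C_1)$ and $r_0=\min(\theta,d^{-1/2})$.

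By Lemma 4, $E_c$ can meet a tip only if $h\le h_*$, where $h_*=\delta^{1/3}$ in case 1 and $h_*=2\delta$ in case 2. In case 3, put $h_*=1$. The expected number of centers with $h\le h_*$ is $O(ph_*)$. By Lemma 3, so is the expected number of tips that are met.

Choose $\delta$ so that $ph_*\delta^{m/2}$ is a small enough constant. In expectation, at least $J/2$ tips are then entirely missed, and the miss rate is $\gtrsim J\delta^{(d+1)/2}\asymp\delta$. Solving for $\delta$ gives the three rates. □

Table 1 combines Theorems 1 and 2 with Propositions 3 and 4.

| Rule | Shape | Convex bodies $\mathcal K_r$ ($d\ge4$, up to logarithms) | Rounded bodies $\mathcal S_r$ ($d\ge2$, up to constants) |
|---|---|---|---|
| Nearest center | All four, or best possible | $1/d$ | $1/d$ |
| Union | Vol | $2/(d+1)$ | $2/(d+1)$ |
| Union | Ball | $2/d$ | $2/(d-1)$ |
| Union | $ME^2$ | $6/(3d-1)$ | $6/(3d-1)$ |
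| Union | Best possible | $2/(d-1)$, by Anch | $2/(d-1)$, by Ball |

Table 1 – Exponent $\gamma$ of the worst-case miss rate $p^{-\gamma}$, for $r\le r_0(d)$. Each entry has both an upper and a lower bound.

## 6 Conclusion

For a convex positive class and abundant negatives, we have determined how far the worst-case recall of $ME^2$ can be improved, up to logarithms and for $d\ge4$. Replacing its decision rule by the union raises the exponent from $1/d$ to $6/(3d-1)$. Replacing its Frobenius objective by the anchored one raises it to $2/(d-1)$, and no family of excluding ellipsoids goes further. These are limits of classifiers built from $p$ excluding ellipsoids, and they do not constrain other uses of the negatives.

We have not determined the exponent of $ME^2$ over all convex bodies for $d=2,3$, nor whether the logarithms are needed. It would also be useful to know the smallest imbalance $n/p$ at which these rates appear, and whether a larger $\lambda$ can trade false positives for recall at a better rate.

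## A Proof of Proposition 1

**Proof 9** Let $\varepsilon=n^{-1/(2d)}\le p^{-40}$. With probability $1-O(p^{-3})$, all centers have depth at least $p^{-4}$, and every point of $\partial K$ is within $\varepsilon$ of a negative. The first claim follows from (8). For the second, a ball centered on $\partial K$ has at least half of its volume outside $K$. A union bound over an $\varepsilon/2$-net of $\partial K$ then gives failure probability $O(\sqrt n\,e^{-\Omega(\sqrt n)})$.

Work on this event. Fix a center $c$, and let $M^*=BA$, where $A$ is the matrix of the shape $ME^2$. Then $M^*$ is the projection of $I$ onto the closed convex set of symmetric matrices

$$\mathcal C=\{M:M[y-c]\ge B\text{ for all }y\in\partial K\}.$$

By Lemma 1, $W:=\|M^*-I\|_F\lesssim p^8$. The pair $(M^*,B)$ has no hinge loss, so the optimal value of (1) is at most $\lambda W^2$. The solution $(M,R)$ therefore satisfies $\|M-I\|_F\le W$ and $B-R\le W/(n\sqrt\mu)$, and each of its hinge terms is at most $W^2/n$.

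Comparing each $y\in\partial K$ with a nearby negative gives $M[y-c]\ge B(1-\eta)$, with $0\le\eta\lesssim p^{16}\varepsilon\le p^{-24}$. So $M'=M/(1-\eta)$ belongs to $\mathcal C$, and

$$\|M'-M^*\|_F^2\le\|M'-I\|_F^2-W^2\lesssim\eta p^{16}\lesssim p^{-8}.$$

It follows that $\|M/R-A\|_F\lesssim p^{-4}$. Since $A\succeq I$, each of the two ellipsoids lies in a dilate of the other by a factor $1+O(p^{-4})$. Their symmetric difference thus has volume $O(p^{-4})$. Summing over the $p$ centers proves both claims, for both rules. □

## B Proof of Lemma 2

We use the existence of self-concordant barriers [NN94, Chapter 2], in the following form. On the interior of any convex body $G\subset\mathbb R^{d+1}$ there is a $C^3$ function $F$ with positive definite Hessian, tending to infinity at $\partial G$, such that for every interior point $X$:

- (i) $X\pm V\in G$ whenever $\nabla^2F(X)[V]\le1$;
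- (ii) $\langle\nabla F(X),X'-X\rangle\le\nu$ for all $X'\in G$, where $\nu$ depends only on $d$.

Bounding the integral of a Hessian determinant by the volume of a gradient image is a classical device; see for instance [Kla06]. We apply it to a sum over scales.

**Proof 10** If $K\in\mathcal S_r$, the inner ball of radius $r$ through $y$ gives (4) and (5) directly.

In general, let $g$ be the gauge of $K$, and let $F$ be a barrier for $G=\{(x,s):g(x)\le s\le2\}$. For $0<t\le1$ and $x$ in the interior of $2K$, set

$$u_t(x)=\min_s\big(s+tF(x,s)\big).$$

The minimizer $s_t$ satisfies $t\,\partial_sF=-1$. By the implicit function theorem, $u_t$ is $C^2$, with

$$\nabla u_t(x)=t\nabla_xF(x,s_t),\qquad\nabla^2u_t(x)[v]=t\min_\omega\nabla^2F(x,s_t)[(v,\omega)].$$

In particular, $u_t$ is convex.

Let $x\in K$. Property (ii) reads

$$\langle\nabla u_t(x),x'-x\rangle-(s'-s_t)\le\nu t\qquad\text{for all }(x',s')\in G.$$

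Taking $(x',s')=(x,g(x))$ gives $s_t\le g(x)+\nu t$. Taking $\|x'-x\|=r$ and $s'=2$ gives $\|\nabla u_t(x)\|\le(\nu+2)/r$. Write $\Delta(x,v)=g(x+v)+g(x-v)-2g(x)$. By (i),

$$\nabla^2u_t(x)[v]\le t\quad\Longrightarrow\quad\Delta(x,v)\le2s_t-2g(x)\le2\nu t.\tag{10}$$

Choose an integer $L\lesssim\ln p$ with $2\nu2^{-L}\le\delta_0/4$, and put

$$U(x)=\tfrac12\|x\|^2+\sum_{k=0}^Lu_{2^{-k}}(x).$$

The map $\nabla U$ is injective and has norm $O(\ln p)$ on $K$. Hence

$$\int_K\det\nabla^2U\lesssim(\ln p)^d.\tag{11}$$

Let $q=\nabla^2U(x)[v]$. If $q\le1$, apply (10) with the smallest $t\in\{1,\dots,2^{-L}\}$ that is at least $q$, noting that $t\le2q+2^{-L}$. If $q>1$, use $\Delta(x,v)\le2\|v\|/r\le2q/r$. In both cases, for a constant $C\ge1$,

$$\Delta(x,v)\le C\,\nabla^2U(x)[v]+\delta_0/4.$$

For $y\in\partial K$, choose $\omega\in[1/2,1]$ minimizing $\det\nabla^2U(\omega y)$. Set $P=C\nabla^2U(\omega y)\succeq I$ and $\Lambda(y)=4^m\det P$, which is continuous in $y$. The map $(\omega,y)\mapsto\omega y$ has Jacobian at least $2^{-m}r$ on $[1/2,1]\times\partial K$. So (11) gives $\int\Lambda\,d\sigma\lesssim(\ln p)^d$. By homogeneity of $g$,

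$$\Delta(y,v)=\Delta(\omega y,\omega v)/\omega\le P[v]+\delta_0/2.$$

Now suppose that $y$ has a unique inner normal $e$. Then $g$ has a subgradient $-\alpha e$ at $y$, and $\alpha\ge1$ because $\langle-\alpha e,y\rangle=1$ and $\|y\|\le1$. For $v=z+se$ with $z\perp e$ and $s\ge0$, this gives $g(y-v)\ge1+s$. Therefore

$$g(y+z+se)\le1-s+2P[z]+2\|P\|s^2+\delta_0/2,$$

where $\|P\|$ is the operator norm.

Let $w_1,\dots,w_m$ diagonalize the restriction of the form $P$ to $e^\perp$, with eigenvalues $\pi_1\ge\dots\ge\pi_m$. Set $\kappa_1=4\|P\|$ and $\kappa_j=4\pi_j$ for $j\ge2$. Interlacing and $P\succeq I$ give $\prod_j\kappa_j\le\Lambda(y)$. For $0\le s\le1/\kappa_1$, we obtain

$$g(y+z+se)\le1+\tfrac12\big(Q(z)+\delta_0-s\big).$$

This proves (4). Taking $s=0$ and using $\operatorname{dist}(x,K)\le[g(x)-1]_+$ proves (5). □
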